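# The Price of Unknown Change Points for Deterministic Large-Margin Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concept-drift algorithm of Zhao, Hoi, Wang and Li pays a Passive–Aggressive mistake bound on each of its windows, plus $8\ln2$ per window boundary. We determine what must replace this constant when the learner knows neither the change points nor the margins. For instances in the unit ball, let $B$ be the least value, on an interval, of the squared norm of a classifier plus four times its hinge loss. We construct one deterministic learner that makes at most $B+4\ln(B+1)+40$ mistakes on every interval, however long the preceding stream. On every partition of the stream, the same learner pays $B+2\ln(B+3)+2\ln\ln(B+3)+O(1)$ per period. For deterministic learners in unrestricted dimension, both overheads are optimal up to their additive constants, even on separable periods.

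**Keywords:** Online learning; Concept drift; Mistake bounds; Lower bounds

## 1. Introduction

On instances in the unit ball that a vector $\mathbf u$ separates with margin one, the Perceptron makes at most $\|\mathbf u\|^2$ mistakes [11]. A drifting stream consists of several periods, each with its own classifier, and one would like to pay this amount once per period.

Zhao et al. [19] approach this goal through online transfer learning. Their algorithm CDOL starts a new Passive–Aggressive (PA) classifier in each window and combines it with an inherited one. For windows $I_1,\dots,I_a$, any vectors $\mathbf u_i$ and $C\ge2$, their Corollary 6 bounds the number of mistakes by

$$\sum_{i=1}^a\Big(\|\mathbf u_i\|^2+2C\sum_{t\in I_i}\ell_t(\mathbf u_i)\Big)+(8\ln2)(a-1),\tag{1}$$

where $\ell_t$ is the hinge loss. The comparator may change only at the algorithm's own window boundaries. Zhao et al. observe that the right windows are known only in hindsight, and they propose a heuristic for choosing them.

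We ask how much of (1) survives if it must hold for all choices of windows at once. Let $B$ be the best value of one summand of (1) with $C=2$. For deterministic learners in unrestricted dimension, the optimal overhead for large $B$ is as follows.

| Requirement | Overhead beyond $B$ | Theorems |
|---|---|---|
| Every interval separately | $4\ln B\pm O(1)$ | 1 and 3 |
| Every partition, summed over periods | $2\ln B+2\ln\ln B\pm O(1)$ per period | 2 and 4 |

The lower bounds hold against each learner for arbitrarily large $B$. In particular, no deterministic window-adjustment rule extends (1) to all partitions, whatever constant replaces $8\ln 2$.

The upper bounds rest on a geometric fact. Whenever a recent interval gives a reason to start a new classifier, every older classifier can improve its own guarantee by enough to pay for the newcomer.

Section 2 discusses earlier work. Section 3 presents the learner and its analysis, Section 4 proves the lower bounds, and Section 5 concludes. The lemmas are proved in Appendix A.

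## 2. Related work

Our results concern two topics: shifting linear classifiers and adaptive aggregation.

The standard bounds for shifting linear predictors [9,2] involve the product of the comparator's norm and its path length. They suit gradual drift, but do not give the sum of the stationary bounds with coefficient one.

That coefficient can be obtained by aggregating PA learners under the square loss, as Proposition 3 and Corollary 6 of [19] do for fixed windows. Combining this idea with the known methods for unknown change points [8,17,14,7,5] gives three kinds of guarantee:

- A decreasing switching rate gives $B+O(\ln t)$ on an interval ending at time $t$.
- A constant rate gives $(1+\epsilon)B+O(\ln(1/\epsilon))$.
- A prior $\pi$ on period lengths gives an overhead of $2\ln(1/\pi(n))+O(1)$ for a period with $n$ mistakes.

Theorem 1 removes both $t$ and $\epsilon$. This has no analogue for arbitrary experts under the mix loss, where the characterization of Adamskiy et al. [1] excludes interval regret that is both sublinear in the length and independent of the position. Theorem 2 corresponds to $\pi(n)\propto1/(n\ln n)$, which is not summable, so no such prior yields it.

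Logarithmic costs for change points are known in source coding [10], and minimax regret under unknown change points has recently been studied for noisy mean tracking [4]. Pasteris et al. [12] obtain optimal switching regret for all partitions in online convex optimization, up to a constant factor. These results do not determine the overheads studied here.

We borrow the dual view of online learning from Shalev-Shwartz and Singer [13]. Revising old dual coefficients also appears there and in [18]. Our lower bounds use a pusher–chooser game in the sense of Spencer [15], with a potential in the tradition of lower bounds for expert advice [6,16].

## 3. Online learning with unknown change points

### 3.1. Problem formulation

In round $t$ the learner receives $\mathbf x_t$ in the unit ball of a Hilbert space, predicts a label, and receives $y_t\in\{-1,+1\}$. Put $\ell_t(\mathbf u)=\max\{0,1-y_t\mathbf u^\top\mathbf x_t\}$. For an interval $I$ of rounds, let $M(I)$ be the number of mistakes in $I$, and let

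$$B(I)=\min_{\mathbf u}\Big\{\|\mathbf u\|^2+4\sum_{t\in I}\ell_t(\mathbf u)\Big\}.$$

All constants, including those in $O(\cdot)$, are absolute.

Our learner changes its state only after a mistake. **Within the algorithms and their analysis, time therefore counts mistakes.** For the $t$-th mistake put $\mathbf z_t=y_t\mathbf x_t$, padded to unit norm in a new orthogonal coordinate. For an interval $J$ of mistakes define

$$D(\alpha)=2\sum_{r\in J}\alpha_r-\Big\|\sum_{r\in J}\alpha_r\mathbf z_r\Big\|^2,\qquad E(J)=|J|-\max_{\alpha\in[0,2]^J}D(\alpha).$$

We call $E(J)$ the *excess* of $J$, and set $E(\emptyset)=0$. For every $\mathbf u$ we have $D(\alpha)\le\|\mathbf u\|^2+2\sum_r\alpha_r(1-\mathbf u^\top\mathbf z_r)$. Hence, if $J$ is the set of mistakes in $I$,

$$M(I)\le B(I)+E(J).\tag{2}$$

Let $t_s$ be the first $t$ with $E([s,t])\ge2$, or $\infty$ if there is none, and put $\nu_s=t_s-s+1$. Appending a mistake raises the excess by at most one, so $E([s,t_s])<3$. A classifier for the start $s$ is thus unnecessary before time $t_s$. We will introduce it at that time, with relative weight of order $\nu_s^{-2}$.

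### 3.2. A corrected Passive–Aggressive learner

Each new classifier dilutes the older ones. To compensate, the base learner adds small corrections to the PA-I update [3] with $C=2$.

Write $\operatorname{clip}(m)=\max\{-1,\min\{1,m\}\}$. A base learner has an *origin* $p$ and is created at a time $b\ge p-1$. At each time $r>b$ it has a clipped margin $m_r$ and a step size $\tau_r=1-m_r$. For an interval $J$ after $b$, put

$$\mathbf v_J=\sum_{r\in J}\tau_r\mathbf z_r,\qquad \tilde E(J)=|J|-2\sum_{r\in J}\tau_r+\|\mathbf v_J\|^2\ \ge\ E(J).$$

An interval $[s,t]$ with $s>b$ is *critical* for this learner if $t$ is the first time with $\tilde E([s,t])\ge2$.

**Algorithm 1. Corrected PA.**

Initialize $\alpha$ to a maximizer of $D$ on $[0,2]^{[p,b]}$, and maintain $\mathbf w=\sum_r\alpha_r\mathbf z_r$. For $t=b+1,b+2,\dots$:

1. Set $m_t=\operatorname{clip}(\mathbf w^\top\mathbf z_t)$ and $\alpha_t=\tau_t=1-m_t$.
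2. If a critical interval ends at $t$, let $J$ be the shortest one. *Select* $J$ unless it contains the right endpoint of a previously selected interval of length at most $4|J|$.
3. If $J$ was selected and $\sum_{r\in J}m_r^2<1$, subtract $\tau_r/(64|J|)$ from $\alpha_r$ for each $r\in J$.

Put $\kappa=2^{-11}$ and $\mu(m)=(1+\tanh m)(1-m^4/100)$. The last term in the following lemma is the required compensation.

**Lemma 1.** *For every $t\ge b$, Algorithm 1 satisfies*

$$\sum_{r=b+1}^t\ln\mu(m_r)\ \ge\ \frac{E([p,t])-E([p,b])}2+\kappa\sum_{s>b:\ t_s\le t}\nu_s^{-2}.$$

### 3.3. The ensemble

An expert is either *active*, running Algorithm 1, or *idle*, with $\mathbf w=\mathbf 0$ and $m_t=0$ throughout. It has an origin $p$, an integer *tag* $k\ge1$, a weight $\omega$ and a *capital* $K$. At creation, $K=\omega$. Its age at time $t$ is $t-p+1$. The tag lets the prior on the length of a period depend on the length of the preceding one.

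To *found a pair* at time $t$ is to create one active and one idle expert with origin $t+1$ and a given tag. They share a given weight equally.

Put $\Lambda(n)=1+\ln n$ and

$$\rho_k(n)=\frac{\Lambda(k)}{16\,n\Lambda(n)^2}\quad\text{if }n^4\ge k,\qquad \rho_k(n)=0\quad\text{otherwise}.$$

Integral comparison gives $\sum_{n\ge N}1/(n\Lambda(n)^2)\le2/\Lambda(N)$, so $\sum_n\rho_k(n)\le1/2$.

**Algorithm 2. The ensemble.**

At time $0$, found a pair with tag $1$ and weight $1$. On an instance $\mathbf x$, predict the sign of $\sum\omega\tanh(\operatorname{clip}(\mathbf w^\top\mathbf x))$, summed over the experts, with ties resolved as $+1$. After the $t$-th mistake, each existing expert performs Steps 1–3, and then Step 4 is performed once.

1. Run one step of Algorithm 1 if active. Multiply $\omega$ and $K$ by $1+\tanh m_t$.
2. Found a pair with tag $1$ and weight $\omega m_t^4/100$. Multiply $\omega$ and $K$ by $1-m_t^4/100$.
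3. At age $n$, found a pair with tag $n$ and weight $\rho_k(n)K$. Subtract this weight from $\omega$.
4. Let $W'$ be the total weight after Step 3. For each $s$ with $t_s=t$, create an active expert with origin $s$, tag $1$ and weight $\kappa W'/(2\nu_s^2)$. Also found a pair with tag $1$ and that same weight.

The algorithm uses only inner products. Experts with the same type, origin, creation time and tag can be merged, which leaves $O(t^2)$ of them.

Every expert satisfies $K/2\le\omega\le K$. Let $W_t$ be the total weight after Step 4, and call $\omega/W_t$ the expert's *share*. Step 1 does not increase the total weight, because the prediction was wrong. Steps 2 and 3 preserve it. Thus

$$W_t\le W_{t-1}\Big(1+\kappa\sum_{s:\ t_s=t}\nu_s^{-2}\Big).\tag{3}$$

**Lemma 2.** *(i) The active member of a pair, created with origin $p$ and share $\sigma$, has share at least $\frac\sigma3e^{E([p,t])/2}$ at each time $t\ge p$.*

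*(ii) The active expert with origin $p$ created at time $t_p$ has share at least $\frac{\kappa}{9\nu_p^2}e^{(E([p,t])-3)/2}$ at each time $t\ge t_p$.*

### 3.4. Theoretical analysis

**Theorem 1.** *On every stream in the unit ball and every interval $I$, Algorithm 2 satisfies*

$$M(I)\le B(I)+4\ln(B(I)+1)+40.$$

**Proof.** Let $[p,t]$ be the mistakes in $I$, and let $n\ge1$ be their number. If $t<t_p$, their excess is below $2$. Otherwise $\nu_p\le n$. Since shares are at most one, Lemma 2(ii) gives

$$E([p,t])\le4\ln n+3+2\ln(9/\kappa)\le4\ln n+23.$$

By (2), $n\le B(I)+4\ln n+23$. Since $4\ln n\le n/2+5$, we get $n\le56(B(I)+1)$. Substituting this into the logarithm proves the theorem. □

**Theorem 2.** *On every stream in the unit ball and for every partition of it into intervals $I_1,\dots,I_a$, the total number $M$ of mistakes of Algorithm 2 satisfies*

$$M\le\sum_{i=1}^a\Big(B_i+2\ln(B_i+3)+2\ln\ln(B_i+3)+O(1)\Big),\qquad B_i=B(I_i).$$

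**Proof.** Put $\varphi(n)=n\Lambda(n)$ and $\varphi(0)=1$. The letter $c$ denotes positive constants that may change from line to line.

The *value* of an expert with tag $k$ is $\Lambda(k)$ times its share. Let $P_t$ be the total value, at time $t$, of the active members of the pairs founded at that time. The idle members have the same total value, and $P_0=1/2$. We use two facts.

(a) In Step 3, an expert of age $n$ and tag $k\le n^4$ contributes exactly

$$\frac{\Lambda(k)K}{32\,\varphi(n)W_t}$$

to $P_t$. This is at most its share divided by $4n$. Consequently, pairs with tags above $N\ge1$ contribute at most $1/(4N)$ in total. Pairs with tag $1$ contribute at most $1/2$, so $P_t\le1$.

(b) A pair with tag $1$ and weight $\omega$, founded at a time in $[t-L,t]$, contributes at least $c\omega/(\varphi(L)W_t)$ to $P_t$. It does so directly if founded at $t$, and otherwise through its idle member by (a).

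Discard the periods without mistakes. Call a period *strong* if its mistakes have excess at least $3$. Merge each maximal run of other periods into a *gap*. Suppose a strong period $J=[p,t]$ of length $n$ is followed by a gap of length $L\ge0$. We claim that

$$P_{t+L}\ge\frac{c\,e^{E(J)/2}}{\varphi(n)\varphi(L)}\,P_{p-1}.\tag{4}$$

Let $\mathcal A$ be the set of active experts with origin $p$ and tag at most $n^4$, and let $Q$ be their total value at time $t$. Since $J$ is strong, $t_p<t$, so $\mathcal A$ includes the expert of Lemma 2(ii). By (a) and both parts of Lemma 2,

$$Q\ge c\,e^{E(J)/2}\big(P_{p-1}-n^{-4}+n^{-2}\big)\ge c\,e^{E(J)/2}P_{p-1}.$$

It remains to prove that $P_{t+L}\ge cQ/(\varphi(n)\varphi(L))$. By (a), the pairs that $\mathcal A$ founds in Step 3 at time $t$ contribute at least $Q/(32\varphi(n))$ to $P_t$. This settles the case $L=0$ and shows that $Q\le32\varphi(n)$.

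Now let $L\ge1$, and let $U$ be the weight added by Step 4 during the gap. Then $W_{t+L}\le W_t+U$, and half of $U$ goes to pairs with tag $1$. If $U\ge W_t$, fact (b) gives $P_{t+L}\ge c/\varphi(L)$, which suffices. We may therefore assume $W_{t+L}\le2W_t$.

*Long gap, $L^4\ge n$.* The idle members of the pairs that $\mathcal A$ founded in Step 3 at time $t$ have tag $n\le L^4$. Applying (a) to them at time $t+L$ proves the claim.

*Short gap, $L^4<n$.* Consider an expert in $\mathcal A$ with tag $k$ and share $\sigma$ at time $t$. Note that $\mu(m)\ge e^{-2|m|}$ for $|m|\le1$.

- Suppose $|m_r|\le1/L$ throughout the gap. Its capital then falls by at most a factor $e^2$. By (a), at age $n+L\le2n$ it contributes at least $c\sigma\Lambda(k)/\varphi(n)$ to $P_{t+L}$.
- Otherwise, consider the first time in the gap with $|m_r|>1/L$. Its capital has fallen by at most a factor $e^4$, so Step 2 founds a pair of weight at least $c\sigma W_tL^{-4}$. By (b), this pair contributes at least $c\sigma/(n\varphi(L))$. Since $\Lambda(k)\le4\Lambda(n)$, this is at least $c\sigma\Lambda(k)/(\varphi(n)\varphi(L))$.

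Summing over $\mathcal A$ completes the proof of (4).

If the stream begins with a gap of length $L$, the pairs with tag $1$ founded up to time $L$ have total initial weight at least $W_L/2$. Then (b) gives $P_L\ge c/\varphi(L)$.

Multiply these inequalities along the stream. Use $P_M\le1$, and split the gaps back into periods by $\varphi(x+y)\le4\varphi(x)\varphi(y)$. Periods that are not strong have excess below $3$. Hence the excesses of all periods sum to at most

$$\sum_i2\ln\varphi(M(I_i))+O(a).$$

Theorem 1 gives $M(I_i)=O(B_i+1)$, and (2) finishes the proof. □

**Remark.** If the change points are known, restarting the Perceptron at each of them gives $M\le\sum_iB_i$, since each mistake raises $D$ by at least one. The overhead in Theorem 2 is therefore entirely a cost of not knowing them.

## 4. Lower bounds

### 4.1. Construction

Fix a deterministic learner. The adversary always gives the label opposite to the prediction, so every round is a mistake. It must choose instances that admit short separators, whichever labels result.

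Let $\mathbf e_1,\mathbf e_2,\dots$ be orthonormal. In a *plain* round, $\mathbf x_t=\mathbf e_t$. In a *betting* round,

$$\mathbf x_t=\mathbf g_t+\sqrt{1-\|\mathbf g_t\|^2}\,\mathbf e_t,$$

where $\mathbf g_t$ lies in the span of the earlier plain instances. For a start $s$, put

$$f_t(s)=\sum_{\text{plain }r\in[s,t)}y_r\,\mathbf e_r^\top\mathbf g_t.$$

We will always have $\|\mathbf g_t\|^2\le1/2$ and $|f_t(s)|\le1$. The *score* of $s$ at time $t$ is

$$X_s(t)=\sum_{\text{betting }r\in[s,t]}\Big(y_rf_r(s)-\tfrac12f_r(s)^2-4\|\mathbf g_r\|^2\Big).$$

**Proposition 1.** *Every interval $I=[s,t]$ has a vector $\mathbf u$ with zero hinge loss on $I$ such that $M(I)\ge\|\mathbf u\|^2+2X_s(t)$. Moreover, $\|\mathbf u\|^2$ is at least the number of plain rounds in $I$.*

**Proof.** Take $\mathbf u=\sum_{r\in I}c_ry_r\mathbf e_r$, where $c_r=1$ in plain rounds and

$$c_r=\frac{1-y_rf_r(s)}{\sqrt{1-\|\mathbf g_r\|^2}}$$

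in betting rounds. Every margin on $I$ equals one. In a betting round, $c_r^2\le(1-y_rf_r(s))^2+8\|\mathbf g_r\|^2$. Summing $1-c_r^2$ over $I$ gives the bound. □

The next lemma makes the learner choose between a small gain for an old start and a large gain for a new one. We call this a *challenge* to $p$ with parameter $h$.

**Lemma 3.** *Let $n$ be sufficiently large and let $16/n\le h\le1$. Suppose at least $n$ plain rounds have been played from round $p$ onward. The adversary can play at most $4n$ further rounds, the first $2n$ of them plain, and force one of two outcomes:*

1. *The start $p$ survives: $h\le1/32$, and the score of $p$ rises by at least $2h$.*
2. *The start $p$ is replaced: some start among the first $n$ new rounds has score at least $\ln(n/h)-O(1)$.*

### 4.2. Optimality of the two bounds

**Theorem 3.** *For every deterministic learner in an infinite-dimensional Hilbert space and every sufficiently large $n$, there are a stream of unit vectors, an interval $I$, and a vector $\mathbf u$ with zero hinge loss on $I$, such that $\|\mathbf u\|^2\ge n$ and*

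$$M(I)\ge\|\mathbf u\|^2+4\ln\|\mathbf u\|^2-O(1).$$

**Proof.** Play $n$ plain rounds. Then challenge the start $1$ with $h=16/n$, until it is replaced or has survived $n^2$ times.

If it is replaced, the new start has score at least $2\ln n-O(1)$ on an interval of length at most $4n$. Otherwise the start $1$ has score at least $32n$ on an interval of length at most $5n^3$.

In both cases the interval $I$ contains $n$ plain rounds, and twice its score is nonnegative and at least $4\ln|I|-O(1)$. Proposition 1 gives $n\le\|\mathbf u\|^2\le|I|$ and the stated bound. □

**Theorem 4.** *For every deterministic learner in an infinite-dimensional Hilbert space, every sufficiently large $n$ and every integer $a\ge\ln n$, there is a stream of unit vectors with $a$ periods and the following property. Period $i$ has a vector $\mathbf u_i$ with zero hinge loss and $n\le\|\mathbf u_i\|^2\le5n^{3/2}$, and*

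$$M\ge\sum_{i=1}^a\Big(\|\mathbf u_i\|^2+2\ln\|\mathbf u_i\|^2+2\ln\ln\|\mathbf u_i\|^2-O(1)\Big).$$

**Proof.** Put $m=\lfloor\sqrt n\rfloor$, and for $1\le j\le m$ put

$$T_j=\sum_{r=j}^m\frac1r,\qquad h_j=\frac1{jT_j}.$$

Then $16/n\le h_j\le1$ and $h_m=1$. For $j<m$ we have $T_{j+1}=(1-h_j)T_j$.

Play $n$ plain rounds and let the first period start at round $1$. Challenge the current start with $h_1,h_2,\dots$ until it is replaced, which happens by challenge $m$. The replacing start begins the next period and is challenged in the same way. Stop when the $a$-th start has been obtained.

Suppose a start is replaced at challenge $j$. In the challenges it survived, it gained at least

$$\sum_{r<j}2h_r\ge-\sum_{r<j}\ln(1-h_r)=\ln(T_1/T_j).$$

Its period ends before the betting rounds of challenge $j$, so it keeps this gain. Its successor has initial score at least $\ln(njT_j)-O(1)$, which is positive.

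The period just ended has length $N\le5nj\le5n^{3/2}$, and $T_1\ge\frac12\ln n$. The two amounts therefore sum to at least

$$\ln(nj)+\ln T_1-O(1)\ge\ln N+\ln\ln N-O(1).$$

Adding over the $a-1$ replacements counts each gain once. Now apply Proposition 1 to each period. Each has nonnegative score and at least $n$ plain rounds, so $\|\mathbf u_i\|^2$ lies between $n$ and the length of the period.

This proves the inequality without the logarithmic terms of the last period. Those terms are $O(\ln n)=O(a)$ and are absorbed by the constants. □

**Remark.** The intervals in both theorems satisfy $n\le B(I)\le\|\mathbf u\|^2$, where the first inequality follows by taking $\alpha_r=1$ on plain rounds and $0$ elsewhere. The lower bounds thus also hold with $B(I)$ in place of $\|\mathbf u\|^2$. The constructions use one dimension per round.

## 5. Conclusion

The constant overhead of CDOL cannot be kept when the change points are unknown. For deterministic learners in unrestricted dimension, it must be replaced by $2\ln B+2\ln\ln B$ per period, or by $4\ln B$ if every interval is to be controlled separately. One learner attains both up to additive constants.

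We have not optimized those constants, and the learner stores far more than the two classifiers of CDOL. The optimal overheads for randomized learners, in fixed dimension, and under a memory limit are not determined here.

## Appendix A

### A.1. Proof of Lemma 1

If two selected intervals intersect, the later one contains the right endpoint of the earlier one. The earlier one is therefore more than four times as long. In particular, the total deduction from $\alpha_r$ is at most $\frac43\tau_r/64$, so $\alpha$ stays in $[0,2]^{[p,t]}$.

*PA steps.* The step at time $r$ increases $D$ by

$$2\tau_r(1-\mathbf w^\top\mathbf z_r)-\tau_r^2\ge(1-m_r)^2.$$

For $|m|\le1$, we have $1+\tanh m=e^m/\cosh m$ and $\ln\cosh m\le m^2/2-m^4/12+m^6/45$. Hence

$$2\ln\mu(m)+(1-m)^2\ge1+\Big(\frac{11}{90}-\frac2{99}\Big)m^4\ge1+\frac{m^4}{10}.\tag{5}$$

*Selected intervals with a correction.* Let $J$ be any critical interval, of length $n$. Each proper prefix $J'$ has $\tilde E(J')<2$, so $\|\mathbf v_{J'}\|^2<2+3|J'|$. Thus

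$$\|\mathbf v_{J'}\|\le2\sqrt n,\qquad\|\mathbf v_J\|\le4\sqrt n.$$

A correction on $J$ therefore moves $\mathbf w$ by at most $1/(16\sqrt n)$.

Now let $J=[s,s']$ receive a correction, and let $\mathbf w$ be the vector just before it. Since $\sum_Jm_r^2<1$, no clipping occurred in $J$. So the margin of each $\mathbf z_r$ with $r\in J$ was exactly one just after its own PA step.

Write $\mathbf d_j$ for the correction to the vector at time $j$, or $\mathbf 0$ if there was none. Then

$$R:=\mathbf w^\top\mathbf v_J-\sum_{r\in J}\tau_r=\sum_{\substack{r,r'\in J\\ r<r'}}\tau_r\tau_{r'}\mathbf z_r^\top\mathbf z_{r'}+\sum_{j=s}^{s'-1}\mathbf d_j^\top\mathbf v_{[s,j]}.$$

The first sum equals $\frac12\big(\tilde E(J)-\sum_Jm_r^2\big)\ge\frac12$.

Every earlier selected interval ending in $J$ has length above $4n$, and so contains $s$. These intervals intersect one another, so their lengths, in increasing order, exceed $4n,16n,\dots$. The second sum is therefore at most

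$$\sum_{i\ge1}\frac{2\sqrt n}{16\cdot2^i\sqrt n}=\frac18$$

in absolute value. Hence $R\ge3/8$. With $\beta=1/(64n)$, the correction increases $D$ by

$$2\beta R-\beta^2\|\mathbf v_J\|^2\ge\frac1{128n}.\tag{6}$$

*Selected intervals without a correction.* Let $Y$ be the sum of $1/|J|$ over these intervals, up to time $t$. Let $\lambda_r$ be the same sum restricted to those containing $r$. Their lengths are geometrically separated, so $\lambda_r^2\le2\sum_{J\ni r}|J|^{-2}$, and hence $\sum_r\lambda_r^2\le2Y$.

Each such interval has $\sum_Jm_r^2\ge1$. By Cauchy–Schwarz,

$$Y\le\sum_rm_r^2\lambda_r\le\Big(2Y\sum_rm_r^4\Big)^{1/2}.$$

Thus $\sum_rm_r^4/10\ge Y/20$.

Initially $D$ equals its maximum on $[p,b]$, and at time $t$ it is at most its maximum on $[p,t]$. Combining the last estimate with (5) and (6) gives

$$2\sum_{r=b+1}^t\ln\mu(m_r)\ge E([p,t])-E([p,b])+\frac1{128}\sum_{J\text{ selected}}\frac1{|J|}.\tag{7}$$

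*Charging the new starts.* Let $s>b$ and $t_s\le t$. Since $\tilde E\ge E$, some prefix of $[s,t_s]$ is critical. Consider the shortest critical interval with the same right endpoint as that prefix. It is either selected or rejected because of an earlier selected interval.

In both cases $[s,t_s]$ contains the right endpoint $j$ of a selected interval $J$ with $|J|\le4\nu_s$. Charge $\nu_s^{-2}$ to $J$. Since $\nu_s\ge\max\{j-s+1,|J|/4\}$, the total charge to $J$ is at most

$$\int_0^\infty\frac{dx}{\max\{x,|J|/4\}^2}=\frac8{|J|}.$$

Substituting into (7) and dividing by two proves the lemma. □

### A.2. Proof of Lemma 2

Consider an active expert created at time $b$ with share $\sigma$. By time $t$ its capital has been multiplied by $\prod_{r=b+1}^t\mu(m_r)$, and its weight is at least half its capital. By (3),

$$\ln(W_t/W_b)\le\kappa\sum_{s:\ b<t_s\le t}\nu_s^{-2}.$$

The starts $s\le b$ contribute at most $\kappa\sum_{j\ge2}j^{-2}<\kappa$. Lemma 1 pays for the starts $s>b$. The share at time $t$ is therefore at least

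$$\frac\sigma3\exp\frac{E([p,t])-E([p,b])}2.$$

For (i), take $b=p-1$. For (ii), take $b=t_p$. Then $E([p,b])<3$, and $\sigma\ge\kappa/(3\nu_p^2)$ because $\sum_{s:\,t_s=b}\nu_s^{-2}\le2$. □

### A.3. A duel between two sets of starts

Two sets $S$ and $S'$ of past rounds are *$l$-separated* if there are a set $H$ of $l$ plain rounds in $[\max S,\min S')$ and a set $H'$ of $l$ plain rounds from $\max S'$ onward.

**Lemma 4.** *Let $S$ and $S'$ be $l$-separated. Let $16/l\le\delta\le1/4$, $0<\eta\le1$ and $0<q_0<1$, and put*

$$\Gamma(q)=\frac1{1+\eta}\int_0^q\frac{x\,dx}{(x+\delta)(1+\delta-x)}.$$

*Within $O(\eta^{-3}\ln(1/\delta))$ betting rounds, the adversary can force either all scores in $S$ to rise by at least $\Gamma(q_0)-\delta$, or all scores in $S'$ to rise by at least $\Gamma(1-q_0)-\delta$.*

**Proof.** Let $q(d)$ solve

$$q'=(1+\eta)(q+\delta)(1+\delta-q),\qquad q(0)=q_0.$$

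It increases from $-\delta$ to $1+\delta$ and satisfies $|q''|\le3q'$. Let $\xi$ and $\zeta$ be the gains of $S$ and $S'$ so far, and put

$$d=\zeta-\xi,\qquad\Psi=\xi+\int_0^dq(x)\,dx.$$

Writing $q=q(d)$, a change of variables gives

$$\xi=\Psi+\Gamma(q_0)-\Gamma(q),\qquad\zeta=\Psi+\Gamma(1-q_0)-\Gamma(1-q).$$

The adversary may therefore stop as soon as $\Psi+\delta\ge\min\{\Gamma(q),\Gamma(1-q)\}$.

Put $\epsilon=\eta/32$. While the duel continues and $q\in[0,1]$, play

$$\mathbf g=-\frac\epsilon l\sum_{r\in H}y_r\mathbf e_r+\frac{\epsilon(1-q)}l\sum_{r\in H'}y_r\mathbf e_r.$$

Then $f=-\epsilon q$ on $S$ and $f=\epsilon(1-q)$ on $S'$. Also $|f|\le\epsilon$ everywhere and $\|\mathbf g\|^2\le2\epsilon^2/l$.

For the label $y$, the change in $d$ is $y\epsilon-\epsilon^2(1-2q)/2$. Its absolute value lies between $\epsilon(1-\epsilon)$ and $2\epsilon$. The first-order terms in $y$ cancel in $\Psi$, and Taylor's theorem gives

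$$\Delta\Psi\ge\frac{\epsilon^2}2\Big((1-8\epsilon)q'-q(1-q)-\frac{16}l\Big)\ge\frac{\eta\epsilon^2}8\,q'.$$

The second inequality uses $q(1-q)+16/l\le q'/(1+\eta)$. In particular, $\Psi\ge0$ throughout.

If a step makes $q<0$, then $\Gamma(q)\le2\epsilon\delta\le\delta$ and the duel stops. The case $q>1$ is symmetric. So while the duel continues, $q\in[0,1]$ and

$$\Psi+\delta<\Gamma(\min\{q,1-q\})\le2\min\{q,1-q\}\le\min\{1,4q'\}.$$

Thus $\Psi+\delta$ starts at $\delta$, grows by a factor of at least $1+\eta\epsilon^2/32$ per round, and stays below one until the duel stops. This bounds the duration. □

### A.4. Proof of Lemma 3

Partial fractions give

$$(1+\eta)(1+2\delta)\,\Gamma(q)=(1+\delta)\ln\frac{1+\delta}{1+\delta-q}-\delta\ln\Big(1+\frac q\delta\Big).\tag{8}$$

Play $2n$ plain rounds, and let $S'$ be the first $n$ of them. The sets $\{p\}$ and $S'$ are $n$-separated.

*The old start against the new block.* If $h\le1/32$, apply Lemma 4 with $\delta=16/n$, $\eta=1/\ln n$ and $q_0=16h$. This takes $O(\ln^4n)\le n$ rounds.

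We have $\Gamma'\ge1/5$ on $[\delta,q_0]$, and $\delta\le h$. Hence $\Gamma(q_0)-\delta\ge2h$, and a win for $p$ gives the first outcome.

Otherwise, by (8), all starts in $S'$ have a common score of at least

$$\frac{\ln(1/(17h))-1}{(1+\eta)(1+2\delta)}-\delta\ge\ln(1/h)-O(1),$$

since $\ln(1/h)\le\ln n$. If $h>1/32$, skip the duel. The common score is then $0$, which also is at least $\ln(1/h)-O(1)$.

*Locating a start inside the block.* We maintain an interval of starts with a common score, initially $S'$. While its size $m$ exceeds a large constant, remove a middle piece of $\lceil\sqrt m\rceil$ or $\lceil\sqrt m\rceil+1$ starts, leaving two equal parts.

The parts are $\lceil\sqrt m\rceil$-separated, by the middle piece and the last $n$ plain rounds. Apply Lemma 4 with $q_0=1/2$ and $\delta=\eta=m^{-1/4}$, and keep the winning part.

By (8), its score rises by at least $\ln2-O(m^{-1/4}\ln m)$. Its size is $\frac m2(1-O(m^{-1/2}))$. So the score plus the logarithm of the size falls by at most $O(m^{-1/4}\ln m)$. The size at least halves at each stage, so these losses sum to $O(1)$.

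The search takes $O(n^{3/4}\ln n)\le n$ rounds. It ends with an interval of bounded size, and each start in it has score at least $\ln(1/h)+\ln n-O(1)$. □
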